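# Rewarding Teamwork When Only Small Teams Can Be Observed

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a large pool of players be rewarded fairly if only a few of them ever work together at once? Is this easier than learning how every team performs? We answer both questions for games on $n$ players with interactions of order at most $k$, when each observed team has at most $t$ members. Learning such a game takes $\Theta(n^k)$ observations. We show that identifying its Shapley Value takes $\Theta(n^k/t^{k-1}+n^{(k+1)/2})$ observations for odd $k$, and $\Theta(n^k/t^{k-1}+n^{k/2+1}/t)$ for even $k$. For $k\ge3$ there is a phase transition at $t=\sqrt n$, and we find the leading constant on both sides of it. In particular, for odd $k$, teams of size $t\gg\sqrt n$ are asymptotically as good as teams of unlimited size. We also determine the optimal error under bounded and Gaussian noise. For $t\le\sqrt n$, one design attains the optimal number of teams and both optimal error rates, up to constant factors.

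## 1 Introduction

Consider a firm with a thousand workers whose projects are staffed by at most thirty of them at a time. The firm can choose the teams and record how they perform. It would like to pay each worker for their contribution, including their synergies with others. How many teams does it have to try?

Yan, Kroer and Peysakhovich [17] model team performance by a cooperative game abstraction (CGA), which keeps only the interactions among at most $k$ players. They first identify the characteristic function (CF) from data, and then read off the Shapley Value (SV). They also point out that real teams are often small compared with the pool of players. Their identification theorem applies to small teams, but it recovers all $\Theta(n^k)$ parameters in order to output $n$ rewards.

It is now known that $\Theta(n^{\lceil k/2\rceil})$ observations are necessary and sufficient for the SV alone [7, 15]. Two obstacles keep this result from applying to teamwork.

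1. The optimal rules observe teams that contain all but a few of the players.
2. They add up many differences of observations, so they amplify noise.

We ask what remains of the saving when no team has more than $t$ members.

**Our Contribution:** To our knowledge, the trade-off between team size and the number of observations has not been studied. For every fixed order $k$ we prove (i) matching upper and lower bounds on the number of teams, for every $t$; (ii) the exact leading constant, outside three boundary ranges of $t$; and (iii) matching upper and lower bounds on the error caused by noise. The results also cover a player's average SV within the teams that can actually form, which involves no extrapolation to larger teams.

## 2 Related Work

**Identifying Characteristic Functions:** A $k$th order CGA is a $k$-additive game [5], and its weights are Harsanyi dividends [6]. The second order case appears in [2]. It is shown in [17] that all teams of $k$ different sizes in $[k,n-1]$ identify the CF. This gives $O(n^k)$ observations of small teams, the best previous bound we know for our problem.

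**Exact Shapley Values:** Hu and Wang [7] compute the SV from $O(n^{\lceil k/2\rceil})$ teams that are nearly empty or nearly full. The closest work to ours is by Uribarri and Matakos [15]. With no limit on team size, they prove that the optimal number of teams is asymptotic to $n^r/r!$ for $k=2r-1$, and to $2n^r/r!$ for $k=2r$. We use the idea of these rules as a subroutine in Lemma 2.

The lower bound of [15] is a dimension count in the style of Rao [11], applied to all teams or to the teams containing one player. Our Theorem 2 extends that count to the teams containing a larger set of players. Its case $h=r$ is essentially their argument followed by double counting. Most of our work goes into building small teams that meet these bounds.

**Paired Sampling:** Observing each team with its complement removes the even part of a game, on which the SV does not depend [3]. Order $2r$ therefore costs little more than order $2r-1$. Small teams cannot be paired in this way, and we show that the step to the even order then costs a factor $\Theta(n/t)$.

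**Partially Defined Games:** Values for games in which the worth of some coalitions is unknown have been studied in [16], and for unknown large coalitions in [9]. That literature asks what to pay given incomplete data. We ask which data determine the usual payment.

**Tools:** We use Rödl's packing theorem [12], Owen's polynomial representation of marginal contributions [10], sample spaces of limited independence [1, 8], and Smolyak's sparse grid formula [14].

## 3 Cooperative Game Theory Preliminaries

Let $A=\{1,\dots,n\}$. A game is a function $v:2^A\to\mathbb R$ with $v(\emptyset)=0$. Write $x_T(C)=1$ if $T\subseteq C$, and $x_T(C)=0$ otherwise. Every game has a unique expansion
$$v=\sum_{\emptyset\ne T\subseteq A}\omega_T\,x_T .$$
It is a **$k$th order CGA** if $\omega_T=0$ whenever $|T|>k$. These games form a space of dimension $d_k=\sum_{j=1}^k\binom nj$, so identifying the CF takes $d_k$ observations.

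The marginal contribution of player $i$ is $\partial_iv(C)=v(C\cup\{i\})-v(C\setminus\{i\})$. The SV [13] of $i$ with respect to a team $K\ni i$ is the mean of $\partial_iv(C)$, where $C$ is the set of players preceding $i$ in a random ordering of $K$. It equals $\sum_{i\in T\subseteq K}\omega_T/|T|$.

**Definition 1.** The reward $\varphi^s_i(v)$ is the SV of $i$ with respect to $K$, averaged over all teams $K\ni i$ of size $s$.

Thus $\varphi^n$ is the ordinary SV, while $\varphi^t$ depends only on teams that can be observed. The basketball study in [17] similarly averages each player's SV over his teams. Averages over random teams of a fixed size are also used in data valuation [4].

**Fact 1.** *Let $\mu_{ij}=\sum_{T\ni i,\,|T|=j}\omega_T$. Then*
$$\varphi_i^s(v)=\sum_{C\subseteq A\setminus\{i\},\ |C|<s}\frac{\partial_iv(C)}{s\binom{n-1}{|C|}}=\sum_{j\ge1}c_j\,\mu_{ij},\qquad c_j=\frac{\binom{s-1}{j-1}}{j\binom{n-1}{j-1}}\le\Big(\frac sn\Big)^{j-1}.$$

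Throughout, $k\ge2$ is fixed, $r=\lceil k/2\rceil$, $n\ge2k$, and $s,t\in[k,n]$ are integers. Constants in $O(\cdot)$ and $\Theta(\cdot)$ depend only on $k$. The condition $t\ge k$ is needed, since smaller teams never display an interaction of order $k$.

## 4 Identifying Rewards from Small Teams

### 4.1 Motivation

Suppose $\mathcal K$ is a Steiner system, that is, a family of teams of size $t$ such that every $k$ players lie in exactly one of them. Every $j\le k$ players then lie in $\lambda_j=\binom{n-j}{k-j}/\binom{t-j}{k-j}$ of the teams, so
$$\sum_{K\in\mathcal K:\ i\in K}\big(v(K)-v(K\setminus\{i\})\big)=\mu_{ik}+\sum_{j<k}\lambda_j\mu_{ij}.$$
The teams of size less than $k$ determine the last sum. Hence all rewards can be computed from at most
$$(t+1)\binom nk\Big/\binom tk+d_{k-1}\tag{1}$$
observations. The first term is of order $n^k/t^{k-1}$, which turns out to be unavoidable. The second term is wasteful. For $k\ge4$ it dominates long before $t$ reaches $\sqrt n$. To do better, we must avoid learning the lower order interactions as well.

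### 4.2 The Number of Teams

**Definition 2.** A family $\mathcal D$ of teams **identifies** $\varphi^s$ if any two $k$th order CGAs that agree on $\mathcal D$ have the same vector $\varphi^s$. Let $Q=Q_k(n,t,s)$ be the least size of such a family in which every team has at most $t$ members.

Choosing teams adaptively does not help, because the teams that an exact method observes on the zero game must identify $\varphi^s$. Our bounds are expressed through the quantities
$$\Lambda_h=\frac{n^h}{h!}\Big(\frac nt\Big)^{k+1-2h},\qquad h=1,\dots,r.$$
All proofs are in the appendix.

**Theorem 1 (Sufficiency).** *There is an explicit family of $O(\Lambda_1+\Lambda_r)$ teams of size at most $t$ whose values determine every $\mu_{ij}$ of a $k$th order CGA. It therefore identifies $\varphi^s$ for all $s$ at once.*

**Theorem 2 (Necessity).** *Let $1\le h\le r$ and $\ell=k+1-2h$. Then*
$$Q\ \ge\ \binom n\ell\binom{n-\ell}{h}\Big/\binom t\ell\ \ge\ (1-k/n)^h\,\Lambda_h .$$

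**Corollary 1.** *Uniformly in $s$ and $t$,*
$$Q=\begin{cases}\Theta\big(n^k/t^{k-1}+n^{(k+1)/2}\big)&\text{for odd }k,\\[2pt] \Theta\big(n^k/t^{k-1}+n^{k/2+1}/t\big)&\text{for even }k.\end{cases}$$

The construction splits the players into groups of about $t/k$ and sorts the interactions by the groups they meet. There are $O((n/t)^a)$ ways to choose $a$ groups. An interaction that meets all of them has between $a$ and $k$ members, so each player has only $k+1-a$ unknown totals there. Leaving out up to $k+1-a$ players reveals these totals. The cost is $O((n/t)^a\,t^{k+1-a})$, and these costs are equal for all $a$ exactly when $t=\sqrt n$.

Away from this point one value of $a$ dominates. Packing the corresponding sets of groups efficiently meets the lower bound, including its constant.

**Theorem 3 (Leading Constants).** *Let $n\to\infty$, with $t$ and $s$ depending on $n$.*

1. *If $t\to\infty$ and $t=o(\sqrt n)$, then $Q=(1+o(1))\,n^k/t^{k-1}$.*
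2. *If $k=2r-1$ and $t/\sqrt n\to\infty$, then $Q=(1+o(1))\,n^r/r!$.*
3. *If $k=2r$, $t/\sqrt n\to\infty$ and $t=o(n)$, then $Q=(1+o(1))\,(n/t)\,n^r/r!$.*

The count in part 2 equals the optimum of [15] for teams of unlimited size. For odd $k$, it can thus be reached with teams containing a vanishing fraction of the players. For even $k$, Corollary 1 shows that teams of size $\Omega(n)$ are needed even to come within a constant factor of the unrestricted optimum.

## 5 Approximate Shapley Values

Team performance is measured with error, and a CGA may only approximate the true game. We now bound the effect of such errors. In this section $t\le s\le n$, and
$$N=n^k/t^{k-1}+n\,t^{k-1}.$$
We begin with the worst case.

**Theorem 4 (Bounded Noise).** *Suppose each reported value is within $\varepsilon$ of the value of a $k$th order CGA $v$. There are $O(N)$ explicit teams of size at most $t$, and a linear estimator $\hat\varphi$, such that*
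$$\|\hat\varphi-\varphi^s(v)\|_\infty=O\big(\varepsilon\,(s/t)^{k-1}\big).$$
*No estimator can guarantee an error below $\varepsilon(s/t)^{k-1}/k$, even if it sees every team of size at most $t$.*

This also covers misspecification. If an arbitrary game is within $\varepsilon$ of a $k$th order CGA on all teams of size at most $s$, then by Fact 1 their rewards differ by at most $2\varepsilon$. The upper bound therefore holds for that game too.

For the average case, a procedure makes at most $M$ observations of teams of size at most $t$. It may choose the teams adaptively and at random, and it may repeat them. Each observation carries independent $\mathcal N(0,\sigma^2)$ noise, with $\sigma>0$. Define the minimax risk
$$R(M)=\inf_{\text{procedures}}\ \sup_{v}\ \mathbb E\|\hat\varphi-\varphi^s(v)\|_2^2,$$
where $v$ ranges over all $k$th order CGAs.

**Theorem 5 (Gaussian Noise).** *If $M<Q$, then $R(M)=\infty$. For every $M\ge1$,*
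$$R(M)\ \ge\ \frac1{4k^2}\cdot\frac{\sigma^2n^2}{tM}\Big(\frac st\Big)^{2k-2}.$$
*There is a constant $\beta_k$ such that, for $M\ge\beta_kN$, repeated observation of the teams of Theorem 4 attains this bound up to a factor $O(1)$.*

For $t\le\sqrt n$ we have $N\le2\Lambda_1=O(Q)$, which gives the following.

**Corollary 2.** *If $t\le\sqrt n$, a single family of $O(Q)$ teams is optimal up to constant factors under both kinds of noise. The risk is infinite for $M<Q$. Once $M$ exceeds a constant multiple of $Q$, it is $\Theta\big(\sigma^2n^2(s/t)^{2k-2}/(tM)\big)$.*

The factor $(s/t)^{k-1}$ is the price of extrapolating to teams larger than those observed. For the within-team reward $\varphi^t$ it disappears, and the order $k$ affects the error only through constants.

## 6 Examples

For $k=2$ and $k=3$, classical geometries give designs whose size we can count exactly from (1). The table compares them with Theorem 2 at $h=1$, and with the cost of identifying the CF.

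| $k$ | $n$ | $t$ | Steiner system | Lower bound | Design (1) | $d_k$ |
|---|---|---|---|---|---|---|
| 2 | 625 | 5 | affine lines of $\mathbb F_5^4$ | 78,000 | 117,625 | 195,625 |
| 2 | 961 | 31 | affine lines of $\mathbb F_{31}^2$ | 29,760 | 32,705 | 462,241 |
| 3 | 962 | 32 | inversive plane of order 31 | 894,660 | 1,447,329 | 148,380,323 |

With lineups of five, as in basketball, no design saves much over learning the whole game. With teams of about thirty, the saving is a factor of 14 at order two and more than 100 at order three.

## 7 Conclusion

Identifying rewards is asymptotically cheaper than identifying the game as soon as the team size grows. We have determined the saving for every order and team size, together with the optimal sensitivity to noise.

Two questions remain. Theorem 3 does not give the leading constant when $t$ is bounded, when $t=\Theta(\sqrt n)$, or when $k$ is even and $t=\Theta(n)$. Also, for $k\ge3$ and $t\gg\sqrt n$, we have not shown that the optimal error rates can be reached with only $O(Q)$ teams. The latter gap is also present in Theorems 4 and 5 for $k=2$.

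## 8 Broader Impact

Our designs assume that teams can be assigned freely and that interactions have low order. They do not correct for confounding in observational data. The lower bounds also carry a warning. A SV computed with respect to a large pool, from observations of small teams, is necessarily sensitive to noise. When rewards affect people's pay, $\varphi^t$ can be estimated far more reliably.

## A Appendix

### A.1 Identification Theorem Proofs

All the constructions share the following setup. Choose an integer $b\ge1$ with $kb\le t$, and partition $A$ into $m=\lceil n/b\rceil$ groups $B_1,\dots,B_m$ of size at most $b$. For $U\subseteq[m]$, put $B_U=\bigcup_{u\in U}B_u$. The **footprint** of $T\subseteq A$ is $\pi(T)=\{u:T\cap B_u\ne\emptyset\}$.

For a $k$th order CGA $v$ and $1\le|U|\le k$, define
$$v_U=\sum_{\pi(T)=U}\omega_Tx_T,\qquad \mu^U_{ij}=\sum_{T\ni i,\ |T|=j,\ \pi(T)=U}\omega_T .$$
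Then $\mu_{ij}=\sum_U\mu^U_{ij}$, and $\mu_{ij}^U=0$ unless $i\in B_U$ and $|U|\le j\le k$. Since $v(C\cap B_W)=\sum_{\pi(T)\subseteq W}\omega_Tx_T(C)$, inclusion–exclusion gives
$$v_U(C)=\sum_{W\subseteq U}(-1)^{|U\setminus W|}\,v(C\cap B_W).\tag{2}$$
So one value of $v_U$ costs at most $2^k$ observations of $v$, on teams of size at most $kb\le t$.

**Lemma 1.** *Let $w$ be a $k$th order CGA, let $i\in K\subseteq A$, and let $1\le h\le k$.*

*(a) The values $w(K\setminus E)$, for $E\subseteq K$ with $|E|\le h$, determine*
$$\sum_{i\in T\subseteq K}\binom{|T|-1}{e}\,\omega_T(w),\qquad e=0,\dots,h-1.$$

*(b) The $h\times h$ matrix with entries $\binom{j-1}{e}$, for $0\le e<h$ and $k-h<j\le k$, is invertible.*

*Proof.* For $E\subseteq K$ we have
$$\sum_{F\subseteq E}(-1)^{|F|}w(K\setminus F)=\sum_{E\subseteq T\subseteq K}\omega_T(w),$$
because a set $T\subseteq K$ has coefficient $\sum_{F\subseteq E\setminus T}(-1)^{|F|}$ on the left. Summing over the sets $E\ni i$ of size $e+1$ proves (a). The polynomials $z\mapsto\binom{z-1}e$, for $0\le e<h$, form a basis of the polynomials of degree less than $h$. The matrix evaluates them at $h$ distinct points, which proves (b). ∎

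**Lemma 2.** *If $|U|=a$, then all the numbers $\mu^U_{ij}$ are determined by the values of $v$ on $O(b^{\min(r,\,k+1-a)})$ explicit subsets of $B_U$.*

*Proof.* Let $h=\min(r,k+1-a)$. We first find $\mu^U_{ij}$ for $j\le k-h$. If $h=k+1-a$, then such $j$ are less than $a$, and $\mu^U_{ij}=0$. Otherwise $h=r$, so $k-h\le h$. In this case we observe the $O(b^h)$ subsets of $B_U$ of size at most $k-h$. Their values give their weights $\omega_T$ by Möbius inversion.

Now apply Lemma 1(a) with $w=v_U$ and $K=B_U$. By (2), this takes $O(b^h)$ observations. For each $i\in B_U$ it gives the $h$ sums $\sum_j\binom{j-1}e\mu^U_{ij}$. Subtract the known terms with $j\le k-h$, and solve for the others by Lemma 1(b). ∎

**Proof of Theorem 1.** Take $b=\lfloor t/k\rfloor$, so that $m=O(n/t)$. Apply Lemma 2 to every $U$ with $1\le|U|\le k$. The sets $U$ of size $a$ use $O(\Gamma_a)$ teams in total, where
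$$\Gamma_a=m^a\,b^{\min(r,\,k+1-a)}.\tag{3}$$
If $a=k+1-h$ with $1\le h\le r$, then $\Gamma_a=O((n/t)^{k+1-h}t^h)=O(\Lambda_h)$. If $a<k+1-r$, then $\Gamma_a\le\Gamma_{k+1-r}$. The sequence $h!\,\Lambda_h$ is geometric, so its maximum is at $h=1$ or $h=r$. The total is therefore $O(\Lambda_1+\Lambda_r)$. Fact 1 gives $\varphi^s$ from the $\mu_{ij}$. ∎

**Proof of Theorem 2.** Let $\mathcal D$ identify $\varphi^s$ using teams of size at most $t$. Note that $0\le\ell<k$. We claim that every set $J$ of $\ell$ players is contained in at least $\binom{n-\ell}h$ teams of $\mathcal D$.

Suppose this fails for some $J$. There are then fewer equations than unknowns, so some nonzero game
$$g=\sum_{T\subseteq A\setminus J,\ |T|=h}\gamma_T\,x_T$$
vanishes on every team of $\mathcal D$ that contains $J$. Choose $T_0$ with $\gamma_{T_0}\ne0$, choose $i\in T_0$, and form the pointwise product
$$f=x_J\cdot g\cdot\partial_ig,\qquad\text{where }\ \partial_ig=\sum_{T\ni i}\gamma_T\,x_{T\setminus\{i\}}.$$
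We have $f(\emptyset)=0$. Since $x_Sx_T=x_{S\cup T}$, the order of $f$ is at most $\ell+h+(h-1)=k$. Moreover $f$ vanishes on $\mathcal D$, because $x_Jg$ does.

Neither $x_J$ nor $\partial_ig$ depends on whether $i$ is present. Hence
$$\partial_if=x_J\,(\partial_ig)^2\ge0 .$$
At the coalition $J\cup(T_0\setminus\{i\})$, which has $k-h<s$ members, this equals $\gamma_{T_0}^2>0$. By Fact 1, $\varphi^s_i(f)>0$. But $f$ agrees with the zero game on $\mathcal D$. This contradiction proves the claim.

A team contains at most $\binom t\ell$ sets $J$, so
$$|\mathcal D|\binom t\ell\ge\binom n\ell\binom{n-\ell}h .$$
The second inequality of the theorem follows from $\binom n\ell/\binom t\ell\ge(n/t)^\ell$ and $\binom{n-\ell}h\ge(n-k)^h/h!$. ∎

### A.2 Leading Constant Theorem Proof

We use the following result.

**Rödl's theorem [12].** *Fix integers $2\le a<L$. As $m\to\infty$, there is a family of $L$-subsets of $[m]$ such that every $a$-subset of $[m]$ lies in at most one member, and only $o(m^a)$ of the $a$-subsets lie in none.*

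**Proof of Theorem 3.** Put $h=1$ in part 1, and $h=r$ in parts 2 and 3. In each case the claim is $Q=(1+o(1))\Lambda_h$. Theorem 2 gives the lower bound.

For the upper bound in part 2, we may replace $t$ by $\min(t,\lfloor n^{3/4}\rfloor)$. This cannot decrease $Q$, and $\Lambda_r$ does not depend on $t$ when $k$ is odd. So in all cases we may assume that $t\to\infty$ and $t=o(n)$.

Fix an integer $L>k$, and take $b=\lfloor t/L\rfloor$. Then $m=(1+o(1))Ln/t\to\infty$. Put $a=k+1-h\ge2$. Let $\mathcal P$ be the family given by Rödl's theorem for $a$ and $L$. We observe teams in two steps.

*Step 1: the cheap footprints.* Apply Lemma 2 to every $U$ with $|U|\ne a$, and to every $U$ of size $a$ that lies in no member of $\mathcal P$. We bound the cost using (3), where $\Gamma_a=m^ab^h$.

- In part 1 we have $a=k$ and $b/m\to0$. For $a'<k$, it follows that $\Gamma_{a'}\le\Gamma_k(b/m)^{k-a'}=o(\Gamma_k)$.
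- In parts 2 and 3 we have $m/b\to0$. For $a'<a$, we get $\Gamma_{a'}\le\Gamma_a/m$. For $a'>a$, we get $\Gamma_{a'}=\Gamma_a(m/b)^{a'-a}$. Both are $o(\Gamma_a)$.
- The uncovered sets of size $a$ cost $o(m^a)\cdot O(b^h)=o(\Gamma_a)$.

For fixed $L$ the ratio $\Gamma_a/\Lambda_h$ is bounded. So this step uses $o(\Lambda_h)$ teams.

*Step 2: the dominant footprints.* For each $W\in\mathcal P$, observe $v(B_W\setminus E)$ for all $E\subseteq B_W$ with $|E|\le h$. These teams have at most $Lb\le t$ members. For $i\in B_W$, Lemma 1(a) gives
$$\sum_{U\subseteq W}\ \sum_j\binom{j-1}e\mu^U_{ij},\qquad e=0,\dots,h-1.$$
The terms with $|U|\ne a$ are known from Step 1. Subtracting them leaves
$$\sum_{j=a}^k\binom{j-1}e\,\nu^W_{ij},\qquad\text{where }\ \nu^W_{ij}=\sum_{U\subseteq W,\ |U|=a}\mu_{ij}^U .$$
Since $a=k-h+1$, Lemma 1(b) determines every $\nu_{ij}^W$. Each covered set of size $a$ lies in exactly one $W$. Adding the numbers $\nu^W_{ij}$ to those found in Step 1 therefore gives $\mu_{ij}$.

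We have $|\mathcal P|\le\binom ma/\binom La$. So the number of teams in Step 2 is at most
$$\frac{\binom ma}{\binom La}\sum_{e=0}^h\binom te=(1+o(1))\,\frac{L^a}{L(L-1)\cdots(L-a+1)}\Big(\frac nt\Big)^a\frac{t^h}{h!}.$$
Since $(n/t)^at^h/h!=\Lambda_h$, we conclude that
$$\limsup_{n\to\infty}\frac{Q}{\Lambda_h}\le\frac{L^a}{L(L-1)\cdots(L-a+1)}.$$
This holds for every $L>k$, and the right side tends to $1$ as $L\to\infty$. ∎

### A.3 Shapley Noise Bound Theorem Proofs

Take $b=\lfloor t/k\rfloor$ again. We first replace Lemma 2 by a version that uses only averages with bounded coefficients.

**Lemma 3.** *Let $|U|=a$ and $h=k+1-a$. There are $O(1)$ explicit lists $\Omega$ of subsets of $B_U$, each of length $O(b^h)$ and possibly with repetitions, with the following property. For every $i\in B_U$ and $j\le k$, each list entry $C$ can be given a coefficient $\lambda^\Omega_{ij}(C)=O(1)$ such that, for all $k$th order CGAs,*
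$$\mu^U_{ij}=\sum_\Omega\frac1{|\Omega|}\sum_{C\in\Omega}\lambda^\Omega_{ij}(C)\,v(C).$$

*Proof.* Let $q$ be the least power of two greater than $k$. Let $\mathbb F$ be the smallest finite extension of $\mathbb F_q$ with at least $b$ elements, so that $|\mathbb F|\le qb$. Label the players within each group by distinct elements of $\mathbb F$. Fix $p\in\{1/q,\dots,k/q\}$ and a set $Z\subseteq\mathbb F_q$ of size $pq$.

*Sampling within one group.* For $u\in U$ and an integer $z\ge0$, draw $\alpha_0\in\mathbb F_q$ and $\alpha_1,\dots,\alpha_z\in\mathbb F$ uniformly and independently. Let $X_u^z$ consist of the players of $B_u$ whose label $\zeta$ satisfies
$$\alpha_0+\operatorname{Tr}_{\mathbb F/\mathbb F_q}(\alpha_1\zeta+\dots+\alpha_z\zeta^z)\in Z .$$
The trace is linear and onto. So these expressions have the same joint law as the traces of the values of a uniformly random polynomial over $\mathbb F$ of degree at most $z$. Such values at up to $z+1$ distinct points are independent and uniform. Hence
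$$\Pr[S\subseteq X_u^z]=p^{|S|}\qquad\text{for } S\subseteq B_u,\ |S|\le z+1.\tag{4}$$
The sample space has at most $q(qb)^z$ points.

*Combining the groups.* For $y\in\mathbb Z_{\ge0}^U$, let $\mathcal E_yf=\mathbb E f(\bigcup_{u\in U}X_u^{y_u})$, with the groups sampled independently. Put $\mathcal E_y=0$ if $y$ has a negative coordinate. Writing $|y|=\sum_uy_u$, define Smolyak's combination
$$\mathcal S_p=\sum_{y\ge0,\ |y|\le h}\ \sum_{\delta\in\{0,1\}^U}(-1)^{|\delta|}\,\mathcal E_{y-\delta}.$$
This is a signed sum of $O(1)$ averages, each over $O(b^h)$ sample points. We claim that
$$\mathcal S_p\,x_T=p^{|T|}\qquad\text{whenever }\pi(T)=U\text{ and }|T|\le k+1.\tag{5}$$

To see this, put $e_u=|T\cap B_u|-1\ge0$. Let $P_u(z)=\Pr[T\cap B_u\subseteq X_u^z]$, with $P_u(-1)=0$. By independence,
$$\mathcal S_p\,x_T=\sum_{y\ge0,\ |y|\le h}\ \prod_{u\in U}\big(P_u(y_u)-P_u(y_u-1)\big).$$
By (4), $P_u(z)=p^{e_u+1}$ for all $z\ge e_u$. So the product vanishes unless $y_u\le e_u$ for every $u$. All such $y$ occur in the sum, because $\sum_ue_u=|T|-a\le h$. The sum therefore telescopes to $\prod_uP_u(e_u)=p^{|T|}$, which proves (5).

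*Extracting one player.* Let $i\in B_U$, and let $\pi(T)=U$ with $|T|\le k$. Then $(x_{\{i\}}-p)x_T=x_{T\cup\{i\}}-p\,x_T$, and (5) applies to both terms. The result is $0$ if $i\notin T$, and $(1-p)p^{|T|}$ if $i\in T$. Hence
$$\mathcal S_p\big[(x_{\{i\}}-p)\,v_U\big]=(1-p)\sum_{j=1}^k\mu^U_{ij}\,p^j .$$
The $k$ values of $p$ are distinct and lie in $(0,1)$. They give an invertible, rescaled Vandermonde system that depends only on $k$. Solve it, and expand $v_U$ by (2). This gives the required formula, with one list for each choice of $p$, $y$, $\delta$ and $W$. The lists do not depend on $i$ or $j$. ∎

By Fact 1, $\varphi_i^s=\sum_U\sum_{j\ge|U|}c_j\mu^U_{ij}$, and $c_j\le(s/n)^{|U|-1}$ for $j\ge|U|$. Lemma 3 therefore gives coefficients $\lambda^\Omega_i(C)=O(1)$ such that
$$\varphi_i^s(v)=\sum_{U:\ i\in B_U}\Big(\frac sn\Big)^{|U|-1}\sum_{\Omega\text{ of }U}\frac1{|\Omega|}\sum_{C\in\Omega}\lambda_i^\Omega(C)\,v(C).\tag{6}$$
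For a given $i$, at most $m^{a-1}$ sets $U$ of size $a$ occur in (6). The total length of the lists, over all $U$, is
$$O\Big(\sum_{a=1}^km^ab^{k+1-a}\Big)=O(m^kb+mb^k)=O(N).\tag{7}$$

For both lower bounds we use one family of games. For $\theta\in\mathbb R^n$, write $\theta(C)=\sum_{i\in C}\theta_i$. Let $v_\theta$ have weights $\omega_T=\theta(T)/\binom{t-1}{k-1}$ for $|T|=k$, and no other weights. For a nonempty team with $|C|\le t$,
$$v_\theta(C)=\psi_C\,\theta(C),\qquad \psi_C=\binom{|C|-1}{k-1}\Big/\binom{t-1}{k-1}\in[0,1].\tag{8}$$
By Fact 1, and since $s\ge t$,
$$\varphi_i^s(v_\theta)=\rho\Big(\theta_i+\frac{k-1}{n-1}\,\theta(A\setminus\{i\})\Big),\qquad \rho=\frac{\binom{s-1}{k-1}}{k\binom{t-1}{k-1}}\ge\frac1k\Big(\frac st\Big)^{k-1}.\tag{9}$$

**Proof of Theorem 4.** Insert the reported values into (6). By (7), this uses $O(N)$ teams. Since $m=O(n/t)$ and $s\ge t$, the error for each player is
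$$O\Big(\varepsilon\sum_{a=1}^km^{a-1}(s/n)^{a-1}\Big)=O\big(\varepsilon(s/t)^{k-1}\big).$$

For the lower bound, take $\theta=\pm(\varepsilon,0,\dots,0)$. By (8), both games are consistent with a report of $0$ for every team of size at most $t$. By (9), they give player $1$ the rewards $\pm\rho\varepsilon$. Any estimate is off by at least $\rho\varepsilon$ for one of them. ∎

**Proof of Theorem 5.**

*Infinite risk.* Let $M<Q$, and run a procedure on the zero game. There are finitely many families of teams, so some family $\mathcal D$ is the set of observed teams with probability $\eta>0$. Since $|\mathcal D|<Q$, there is a $k$th order CGA $f$ that vanishes on $\mathcal D$ and has $\varphi^s(f)\ne0$.

Run the procedure on the games $\pm\gamma f$, with the same noise and the same internal randomness. On the event above it sees the same data as on the zero game, so it returns the same estimate. On that event the two squared errors add up to at least $2\gamma^2\|\varphi^s(f)\|_2^2$. One of the two risks is therefore at least $\eta\gamma^2\|\varphi^s(f)\|_2^2$, which is unbounded as $\gamma\to\infty$.

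*Lower bound.* Draw $\theta\sim\mathcal N(0,\tau^2I)$, and let the game be $v_\theta$. By (8), observing a team $C$ returns $\langle z_C,\theta\rangle$ plus noise. Here $z_C$ is $\psi_C$ times the indicator vector of $C$, so $\|z_C\|_2^2\le t$.

Each choice of team depends on $\theta$ only through earlier observations. The posterior of $\theta$ is therefore Gaussian with precision matrix
$$H=\tau^{-2}I+\sigma^{-2}\sum_Cz_Cz_C^{\top},$$
where the sum runs over the observations. By the Cauchy–Schwarz inequality,
$$\operatorname{tr}H^{-1}\ge\frac{n^2}{\operatorname{tr}H}\ge\frac{n^2}{n\tau^{-2}+Mt\sigma^{-2}}.$$
By (9), $\varphi^s(v_\theta)=G\theta$ for a symmetric matrix $G$. Its eigenvalues are at least $\rho\,(1-\frac{k-1}{n-1})\ge\rho/2$. The Bayes risk is thus at least
$$\mathbb E\operatorname{tr}(GH^{-1}G)\ge\frac{\rho^2}4\cdot\frac{n^2}{n\tau^{-2}+Mt\sigma^{-2}}.$$
The worst-case risk is at least the Bayes risk. Letting $\tau\to\infty$ and using the bound on $\rho$ in (9) gives the claim.

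*Upper bound.* Let $\kappa=O(1)$ bound the number of lists for each $U$. Give each list belonging to a set of size $a$ the budget $M_a=M/(k\kappa m^a)$. These budgets add up to at most $M$. By (7), if $\beta_k$ is large enough and $M\ge\beta_kN$, then $M_a\ge|\Omega|$ for each such list.

Observe each entry of $\Omega$ exactly $\lfloor M_a/|\Omega|\rfloor\ge M_a/(2|\Omega|)$ times, using fresh observations for different entries. Empty entries have the known value $0$ and need no observation. Insert the sample means into (6).

The resulting estimator is unbiased. The weighted average over one list has variance $O(\sigma^2/M_a)$, and different lists are independent. Hence
$$\operatorname{Var}\hat\varphi_i=O\Big(\sum_{a=1}^km^{a-1}\Big(\frac sn\Big)^{2a-2}\frac{\sigma^2m^a}{M}\Big)=O\Big(\frac{\sigma^2n}{tM}\Big(\frac st\Big)^{2k-2}\Big).$$
Summing over the $n$ players completes the proof. ∎

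### A.4 Proof of Fact 1

Choose a uniformly random team $K\ni i$ of size $s$, and order it uniformly at random. The number of players preceding $i$ is uniform on $\{0,\dots,s-1\}$. Given this number, they form a uniformly random subset of $A\setminus\{i\}$ of that size. This proves the first formula.

For the second, the SV of $i$ with respect to $K$ is $\sum_{i\in T\subseteq K}\omega_T/|T|$. A fixed set $T\ni i$ of size $j$ lies in $K$ with probability $\binom{s-1}{j-1}/\binom{n-1}{j-1}$. This probability is $0$ for $j>s$. For $j\le s$ it equals $\prod_{e=1}^{j-1}\frac{s-e}{n-e}\le(s/n)^{j-1}$. ∎
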